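\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,tikz}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{algorithm}{Algorithm}
\numberwithin{equation}{section}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\en}[1]{\lVert#1\rVert_{\mathcal A}}
\newcommand{\gw}{\bm\nabla_w}
\newcommand{\Th}{\mathcal T_h}
\newcommand{\we}{\widetilde}
\newcommand{\cS}{\mathcal S}
\newcommand{\cC}{\mathcal C}

\begin{document}
\title{\Large\bf Sharp dependence on the mesh angles of a two-level algorithm
for weak Galerkin methods in the plane}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how the two-level algorithm of Li and Xie for weak Galerkin (WG)
discretizations of planar diffusion problems depends on the shape of the
triangles. The polynomial degree, the ellipticity bounds and the number of
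symmetric Gauss--Seidel sweeps are fixed, and the auxiliary problem is solved
exactly. Write the contraction number as $1-1/K$. Over all triangulations of a
given polygon with angles at least $\theta$, the supremum of $K$ has exact
order $\theta^{-4}$ as $\theta\to0$. If the angles are also bounded above by a
fixed $\gamma<\pi$ close enough to $\pi$, the exact order is $\theta^{-3}$.
Quasi-uniformity is not assumed, and the extremal meshes are explicit and
strongly graded. The lower bounds persist for every auxiliary solver, and for
block smoothers whose block size and number of visits per edge are bounded.
We also find the worst-case order of the best constant for approximating
Crouzeix--Raviart functions by continuous piecewise linear functions.
\end{abstract}

\section{Introduction}

On a bounded Lipschitz polygon $\Omega\subset\mathbb R^2$ we study the problem
\begin{equation}\label{problem}
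 -\operatorname{div}(\bm a\bm\nabla U)=f\ \text{ in }\Omega,\qquad
 U=0\ \text{ on }\partial\Omega .
\end{equation}
Here $f\in L^2(\Omega)$, and $\bm a$ is a measurable symmetric matrix field with
eigenvalues in a fixed interval $[a_0,a_1]\subset(0,\infty)$.

The weak Galerkin (WG) methods of Wang and Ye \cite{WY} approximate
\eqref{problem} by independent polynomials on elements and on edges. These are
coupled through a gradient taken in a local Raviart--Thomas (RT) or
Brezzi--Douglas--Marini (BDM) space. Li and Xie \cite{LX} solve the resulting
system by combining a smoother with a correction from the continuous piecewise
linear functions on the same mesh. On quasi-uniform meshes they obtain a
contraction number $1-1/K$ with $K$ independent of the mesh size, and they use
no elliptic regularity. Chen, Wang, Wang and Ye \cite{CWWY} analyzed closely
related auxiliary space preconditioners, and quasi-uniformity is weakened to
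shape regularity in \cite{LX2}. In these results the constants depend on the
smallest angle $\theta$ of the mesh in an unspecified way.

Some information on this dependence is available. Carstensen and Hellwig
\cite[Theorem 4.5]{CH} gave an explicit constant $c_{\rm apx}$ for the averaging
of Crouzeix--Raviart functions, which is the main step of such analyses. It
satisfies $c_{\rm apx}^2=O(\sigma\nu^2)$, where $\sigma\sim\theta^{-1}$ is the
largest aspect ratio and $\nu=O(\theta^{-1})$ is the largest number of triangles
at a vertex. With an inverse inequality this leads to $K=O(\theta^{-5})$ for the
lowest-order method. In the other direction, Yu, Xu and Zikatanov \cite{YXZ}
showed that a conforming two-grid method with point smoothing deteriorates
under grid-aligned anisotropy; see \cite{KSP} for Schwarz smoothers. The loss
there corresponds to the square of the aspect ratio. We know of no lower bound
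for $K$ beyond $\theta^{-2}$. Oswald's lower bounds \cite{Osw} for nonconforming
elements on distorted meshes concern the discretization error.

The purpose of this paper is to close this gap. For symmetric Gauss--Seidel
smoothing and an exact auxiliary solver we prove
\[
 K\lesssim\sigma^2\nu^2\ \text{ on every triangulation},\qquad
 K\lesssim C_\gamma\,\sigma^2\nu\ \text{ if no angle exceeds }\gamma<\pi .
\]
Our main result is that, for a fixed number of sweeps, both bounds are attained
up to constants throughout the range $1\lesssim\nu\lesssim\sigma$. For the second
bound this requires $\gamma$ to be close enough to $\pi$. The worst cases are
therefore $\theta^{-4}$ and $\theta^{-3}$. We also improve
$c_{\rm apx}^2=O(\sigma\nu^2)$ to $O(\sigma\nu)$, and show that no operator into the
continuous piecewise linear functions does better in the worst case.

The upper bounds use the familiar walk around a vertex, as in \cite{CH,LX},
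with the element weights retained. The new ingredient is the family of
meshes. In each of them two stiff regions meet at one vertex. They are
separated by thin triangles across which a WG function can change its value at
almost no cost. This resembles the known obstruction for jump coefficients
that are not quasi-monotone \cite{DSW,Xu91}. Here it is caused by the mesh alone,
and it occurs for the Laplacian.

Section \ref{sec2} fixes the discretization and the algorithm. Section
\ref{sec3} proves the upper bounds. Section \ref{sec4} constructs the meshes and
proves the lower bounds. Two local lemmas are proved in the appendices.

\section{Weak Galerkin method and two-level algorithm}\label{sec2}

\subsection{Preliminaries and notation}

Let $\Th$ be any conforming triangulation of $\Omega$. A triangle $T$ has diameter
$h_T$, area $|T|$, smallest angle $\theta_T$ and vertex set $\mathcal N(T)$. An edge $F$
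has length $|F|$. We write $[p,q]$ and $[p,q,r]$ for the segment and the triangle
with the given vertices. For a vertex $z$, the symbol $\omega_z$ denotes both the
set of triangles containing $z$ and their union. Put
\[
 \sigma_T:=\frac{h_T^2}{|T|},\qquad \sigma:=\max_T\sigma_T,\qquad
 \nu:=\max_z\#\omega_z .
\]
The angle $\theta_T$ lies between the two longest sides, whose lengths are in
$[h_T/2,h_T]$. Hence
\begin{equation}\label{angles}
 \frac2{\sin\theta_T}\le\sigma_T\le\frac4{\sin\theta_T},\qquad
 \sum_{T\in\omega_z}\sigma_T^{-1}\le\pi,\qquad \nu\le\pi\sigma .
\end{equation}

The $L^2(D)$ norm is $\norm\cdot_D$, and the subscript is dropped for $D=\Omega$.
The constants hidden in $\lesssim$, $\gtrsim$ and $\sim$ may depend on $a_0$, $a_1$,
the degree $k$ and the reference bases chosen below. In Section \ref{sec4} they
may also depend on one fixed triangulation $\mathcal T_0$ of $\Omega$. They do not
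depend on $\Th$ in any other way.

\subsection{Weak Galerkin formulations}

We treat the same two families as \cite{LX}:
\begin{description}
\item[Type 1] ($k\ge0$): $V(T)=P_k(T)$, $M(F)=P_k(F)$,
 $\bm W(T)=[P_k(T)]^2+\bm xP_k(T)$;
\item[Type 2] ($k\ge1$): $V(T)=P_{k-1}(T)$, $M(F)=P_k(F)$, $\bm W(T)=[P_k(T)]^2$.
\end{description}
The space $X_h$ consists of the pairs $u=(v,\mu)$ with $v|_T\in V(T)$ on each
triangle, $\mu|_F\in M(F)$ on each edge, and $\mu=0$ on $\partial\Omega$. On $T$,
the weak gradient $\gw u\in\bm W(T)$ is determined by
\begin{equation}\label{wg}
 (\gw u,\bm q)_T=-(v,\operatorname{div}\bm q)_T
 +\langle\mu,\bm q\cdot\bm n\rangle_{\partial T}\qquad\forall\bm q\in\bm W(T).
\end{equation}
Set $a_h(u,u'):=(\bm a\gw u,\gw u')_\Omega$ and $\en u^2:=a_h(u,u)$. The WG solution
$u_h\in X_h$ satisfies $a_h(u_h,(v,\mu))=(f,v)_\Omega$ for all $(v,\mu)\in X_h$. We
write this as $\mathcal A_hu_h=f_h$, where $\mathcal A_h$ maps $X_h$ to its dual.

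Let $\bar\mu_F$ be the mean of $\mu$ on $F$, and let $m_T(\mu)$ be the average of
the three edge means of $T$. A constant $c$ is identified with the pair $(c,c)$,
whose weak gradient is zero. We use the affine invariant local norm
\[
 [u]_T^2:=|T|^{-1}\norm v_T^2+\sum_{F\subset\partial T}|F|^{-1}\norm\mu_F^2 .
\]
The \emph{distortion} of an affine map with linear part $B$ is
$\norm B\norm{B^{-1}}$.

\begin{lem}\label{local}
Let $u=(v,\mu)$ be a pair of Type 1 or 2 on an arbitrary triangle $T$.
\begin{enumerate}
\item[(i)] Let $\hat u$ be the pull-back of $u$ under an affine map $\hat T\to T$ of
distortion $\kappa$. Then
$\kappa^{-1}\norm{\gw\hat u}_{\hat T}^2\le\norm{\gw u}_T^2
\le\kappa\norm{\gw\hat u}_{\hat T}^2$.
\item[(ii)] $\sigma_T^{-1}[u-m_T(\mu)]_T^2\lesssim\norm{\gw u}_T^2\lesssim\sigma_T[u]_T^2$.
\item[(iii)] The affine function $w$ with midpoint values $\bar\mu_F$ satisfies
$\norm{\bm\nabla w}_T\le\norm{\gw u}_T$. If $F,F',F''$ are the edges of $T$, then
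\begin{equation}\label{means}
 |\bar\mu_F-\bar\mu_{F'}|^2\le\frac{|F''|^2}{4|T|}\norm{\gw u}_T^2 .
\end{equation}
\end{enumerate}
\end{lem}
\begin{proof}
The proof is given in Appendix \ref{appA}.
\end{proof}

\subsection{Algorithm definition}

For $\varphi\in H_0^1(\Omega)$, let $I_h\varphi\in X_h$ consist of the $L^2$
projections of $\varphi$ onto the spaces $V(T)$ and $M(F)$. Fields in $\bm W(T)$ have
divergence in $V(T)$ and normal traces in $M(F)$. So, by \eqref{wg},
$\gw I_h\varphi$ is the $L^2$ projection of $\bm\nabla\varphi$ onto $\bm W(T)$.

Let $\we V_h\subset H_0^1(\Omega)$ be the space of continuous piecewise linear
functions. Then $\we{\mathcal A}_h:=I_h^t\mathcal A_hI_h$ is the conforming stiffness
operator on $\we V_h$, where $t$ denotes transposition. Given a smoother
$\mathcal R_h$ for $\mathcal A_h$ and a linear solver $\we{\mathcal R}_h$ for
$\we{\mathcal A}_h$, the method of \cite{LX} is as follows.

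\begin{algorithm}\label{alg}
One iteration performs the update $u\leftarrow u+\mathcal G(f_h-\mathcal A_hu)$ four
times, with $\mathcal G$ equal in turn to
\[
 \mathcal R_h,\qquad I_h\we{\mathcal R}_hI_h^t,\qquad
 I_h\we{\mathcal R}_h^tI_h^t,\qquad \mathcal R_h^t .
\]
\end{algorithm}

Put $\cS:=I-\mathcal R_h\mathcal A_h$ and $\cC:=I-I_h\we{\mathcal R}_hI_h^t\mathcal A_h$,
and let $*$ denote the adjoint with respect to $a_h$. The error operator
$\cS^*\cC^*\cC\cS$ is self-adjoint. Its norm and its spectral radius both equal
\begin{equation}\label{rho}
 \rho:=\en{\cS^*\cC^*}^2 .
\end{equation}
If $\rho<1$ we set $K:=1/(1-\rho)$; this is the constant of
\cite[Theorem 4.1]{LX}. The auxiliary solver is measured by
$\we\rho:=\norm{I-\we{\mathcal R}_h\we{\mathcal A}_h}_{\we{\mathcal A}_h}^2$, which is
zero for an exact solver.

We consider smoothers of the form
\begin{equation}\label{smoother}
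 \cS=(I-\Pi_J)\cdots(I-\Pi_1),
\end{equation}
where $\Pi_i$ is the $a_h$-orthogonal projection onto a subspace $X_i\subset X_h$.
Subspaces may overlap and may be repeated. The smoother is of \emph{class
$(b,\tau)$} if there are sets of edges $\mathcal E_1,\dots,\mathcal E_J$ such that
\begin{itemize}
\item $\mu$ vanishes outside $\mathcal E_i$ for every $(v,\mu)\in X_i$;
\item each $\mathcal E_i$ has at most $b$ edges;
\item each edge lies in $\mathcal E_i$ for at most $\tau$ indices $i$.
\end{itemize}
The element components $v$ are not restricted.

For Gauss--Seidel smoothing, $X_h$ is given the basis obtained from fixed bases
on a reference triangle and a reference edge by affine maps. Each $X_i$ is then
the span of one basis function. A symmetric sweep runs through the basis in
any order and then in the reverse order. Thus $m$ symmetric sweeps form a
smoother of class $(1,2(k+1)m)$ with $\cS=\cS^*$.

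\section{Upper bounds}\label{sec3}

\subsection{Estimates of the averaging operator}

Let $F_{T,z}$ be the edge of $T$ opposite to the vertex $z$, and define
\[
 \Lambda:=\sigma+\max_z\sum_{T\in\omega_z}\frac{|F_{T,z}|^2}{|T|}.
\]

\begin{lem}\label{Lambda}
Every triangulation satisfies $\Lambda\le2\sigma\nu$. If no angle exceeds
$\gamma<\pi$, then $\Lambda\le C_\gamma\sigma$, where $C_\gamma$ depends only on $\gamma$.
\end{lem}
\begin{proof}
Each term of the sum is at most $\sigma$, which gives the first claim. Let
$\alpha$ be the angle of $T$ at $z$, and let $\beta,\beta'$ be the other two. Then
\[
 \frac{|F_{T,z}|^2}{|T|}=\frac{2\sin\alpha}{\sin\beta\sin\beta'} .
\]
Put $\varepsilon:=(\pi-\gamma)/2$. If $\alpha\le\varepsilon$, then
$\beta,\beta'\in[\varepsilon,\pi-2\varepsilon]$ and the term is at most
$2\alpha/\sin^2\varepsilon$. Such terms add up to at most $4\pi/\sin^2\varepsilon$.
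There are at most $2\pi/\varepsilon$ other terms.
\end{proof}

As in \cite{LX}, let $P_h\mu\in\we V_h$ be the function whose value at an interior
vertex $z$ is the arithmetic mean of $m_T(\mu)$ over $T\in\omega_z$.

\begin{lem}\label{average}
For any $u=(v,\mu)\in X_h$,
\begin{align}
 \sum_T\sigma_T[u-I_hP_h\mu]_T^2&\lesssim\sigma\nu\Lambda\norm{\gw u}^2,\label{av1}\\
 \sum_T\sigma_T^{-1}[u-I_hP_h\mu]_T^2&\lesssim\Lambda\norm{\gw u}^2.\label{av2}
\end{align}
\end{lem}
\begin{proof}
Fix a vertex $z$ and put $\eta_z:=\Lambda^{1/2}\norm{\gw u}_{\omega_z}$. Any two edges
$F,F'$ containing $z$ are linked by a chain of distinct triangles of $\omega_z$.
Applying \eqref{means} along the chain and then the Cauchy--Schwarz inequality,
we get $|\bar\mu_F-\bar\mu_{F'}|\le\eta_z$. By \eqref{means} we also have
$|m_T(\mu)-\bar\mu_F|\le\eta_z$ for $T\in\omega_z$ and $F\subset\partial T$.

So the numbers $m_T(\mu)$ with $T\in\omega_z$ and $\bar\mu_F$ with $z\in F$ lie in one
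interval of length $3\eta_z$. This interval contains $P_h\mu(z)$. For an interior
vertex this follows from the definition. For a boundary vertex,
$P_h\mu(z)=0=\bar\mu_F$ with $F$ a boundary edge.

The affine function $P_h\mu-m_T(\mu)$ is therefore bounded on $T$ by
$3\max_{z\in\mathcal N(T)}\eta_z$. The projections defining $I_h$ preserve constants
and do not increase $L^2$ norms. Together with Lemma \ref{local}(ii), this gives
\[
 [u-I_hP_h\mu]_T^2\le2[u-m_T(\mu)]_T^2+2[I_hP_h\mu-m_T(\mu)]_T^2
 \lesssim\sum_{z\in\mathcal N(T)}\eta_z^2 .
\]
Multiply by $\sigma_T^{\pm1}$ and sum over $T$. The claims follow from
$\sum_{T\in\omega_z}\sigma_T\le\sigma\nu$, from \eqref{angles}, and from
$\sum_z\eta_z^2=3\Lambda\norm{\gw u}^2$.
\end{proof}

\subsection{Convergence analysis}

In this subsection $\Pi_1,\dots,\Pi_N$ project onto the spans of the $N$ basis
functions, in the order of the first sweep. The next lemma is standard
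(cf.\ \cite{Z}). We include the proof to show that its constants involve neither
$\sigma$ nor $\nu$.

\begin{lem}\label{GS}
If $\cS$ consists of $m\ge1$ symmetric Gauss--Seidel sweeps, then
\[
 \sum_{i=1}^N\en{\Pi_iy}^2\lesssim\en y^2-\en{\cS y}^2\le\en y^2
 \qquad\forall y\in X_h .
\]
\end{lem}
\begin{proof}
Put $y_0:=y$, $d_i:=\Pi_iy_{i-1}$ and $y_i:=y_{i-1}-d_i$ for $1\le i\le N$. The later
steps do not increase the norm, so $\sum_i\en{d_i}^2\le\en y^2-\en{\cS y}^2$.
Moreover $\Pi_iy=\sum_{j\le i}\Pi_id_j$.

The weak gradient of a basis function is supported in at most two triangles.
Hence, for each $i$, we have $\Pi_i\Pi_j\ne0$ for at most $N_k$ indices $j$, where
$N_k$ depends only on $k$. It follows that
$\sum_i\en{\Pi_iy}^2\le N_k^2\sum_j\en{d_j}^2$.
\end{proof}

\begin{thm}\label{upper}
Let $\cS$ consist of $m\ge1$ symmetric Gauss--Seidel sweeps, and let $\we\rho<1$.
On every conforming triangulation of $\Omega$ we have $\rho<1$ and
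\[
 K\lesssim\frac{\sigma\nu\Lambda}{1-\we\rho}\lesssim\frac{\sigma^2\nu^2}{1-\we\rho}.
\]
If no angle exceeds $\gamma<\pi$, then $K\lesssim C_\gamma\sigma^2\nu/(1-\we\rho)$.
\end{thm}
\begin{proof}
Split $e\in X_h$ as $e=u+e_0$, where $e_0\in I_h\we V_h$ and $u=(v,\mu)$ is
$a_h$-orthogonal to $I_h\we V_h$. We have $\cC^*u=u$ and
$\cC^*I_h=I_h(I-\we{\mathcal R}_h^t\we{\mathcal A}_h)$ on $\we V_h$. Hence
$y:=\cC^*e=u+e_1$ with $e_1\in I_h\we V_h$ and $\en{e_1}^2\le\we\rho\en{e_0}^2$. In
particular,
\begin{equation}\label{coarse}
 (1-\we\rho)\en{e_0}^2\le\en e^2-\en y^2 .
\end{equation}

Expand $g:=u-I_hP_h\mu$ as $\sum_ig_i$, with $g_i$ a multiple of the $i$th basis
function. Lemma \ref{local}(ii), the equivalence of norms on the reference
elements and \eqref{av1} yield
\[
 \sum_i\en{g_i}^2\lesssim\sum_T\sigma_T[g]_T^2\lesssim\sigma\nu\Lambda\en u^2 .
\]
Since $\en u^2=a_h(u,g)=\sum_ia_h(\Pi_iu,g_i)$, the Cauchy--Schwarz inequality gives
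\[
 \en u^2\lesssim\sigma\nu\Lambda\sum_i\en{\Pi_iu}^2 .
\]
Now write $u=y-e_1$ and apply Lemma \ref{GS} to $y$ and to $e_1$. With
\eqref{coarse} we obtain
\[
 \en e^2\lesssim\sigma\nu\Lambda\bigl(\en y^2-\en{\cS y}^2+\en{e_0}^2\bigr)
 \le\frac{\sigma\nu\Lambda}{1-\we\rho}\bigl(\en e^2-\en{\cS^*\cC^*e}^2\bigr).
\]
The theorem follows from \eqref{rho} and Lemma \ref{Lambda}.
\end{proof}

\section{Lower bounds}\label{sec4}

\subsection{Construction of the meshes}

The meshes depend on a real number $\delta>0$ and on integers $n,L$ with
\begin{equation}\label{param}
 n\ge1,\qquad 0\le L\le n,\qquad n\delta\le\tfrac14 .
\end{equation}
The two building blocks are shown in Figure \ref{fig}.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=1.1,font=\small]
\fill[gray!20] (0,0)--(5,0)--(0,2.4)--(2.5,.6)--cycle;
\draw (0,0)--(5,0)--(0,2.4)--cycle;
\draw (0,0)--(2.5,.6)--(5,0) (0,2.4)--(2.5,.6)--(0,1.2);
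\node[left] at (0,0) {$z$}; \node[left] at (0,1.2) {$s_{j+1}$};
\node[left] at (0,2.4) {$s_j$}; \node[below] at (5,0) {$p_j$};
\node[below] at (2.55,.56) {$p_{j+1}$}; \node at (.7,.6) {$Z_{j+1}$};
\begin{scope}[shift={(6.2,1.2)}]
\draw (0,0)--(3,-1.2)--(3,1.2)--cycle;
\draw (0,0)--(2.8,-.96)--(2.8,.96)--cycle;
\draw (0,0)--(2.6,-.72)--(2.6,.72)--cycle;
\draw (3,-1.2)--(2.6,-.72) (3,1.2)--(2.6,.72);
\draw (2.8,-.96)--(3,1.2) (2.6,-.72)--(2.8,.96);
\node[left] at (0,0) {$z$}; \node[right] at (3,-1.2) {$r_0$};
\node[right] at (3,1.2) {$t_0$};
\end{scope}
\end{tikzpicture}
\caption{Schematic views. Left: one level, stretched vertically, with its two
caps shaded. Right: a clamp with $n=2$.}\label{fig}
\end{figure}

\paragraph{Step 1: the levels.} Let $z:=(0,0)$ and
$\Phi(x,y):=\frac12(x,\,y+\delta x)$. Define
\begin{gather*}
 p_{-1}:=(3,-1),\qquad s_{-1}:=(0,3),\qquad p_*:=\Phi^L(\delta,\delta),\\
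 p_j:=\Phi^j(1,0)=2^{-j}(1,j\delta),\qquad
 s_j:=\Phi^j(0,2\delta)=2^{-j}(0,2\delta)\qquad(0\le j\le L),
\end{gather*}
and put $Z_j:=[z,p_j,s_j]$. We have $p_0=\frac13p_{-1}+\frac19s_{-1}$, and
$p_{j+1}=\frac12p_j+\frac14s_j$ for $j\ge0$. So for $-1\le j<L$ the point $p_{j+1}$ is
interior to $Z_j$, while $s_{j+1}$ lies on $[z,s_j]$. Thus $Z_j$ is divided into
$Z_{j+1}$ and the three triangles of \emph{level} $j$,
\begin{equation}\label{level}
 [z,p_j,p_{j+1}],\qquad[s_j,p_j,p_{j+1}],\qquad[s_j,s_{j+1},p_{j+1}].
\end{equation}
For $j\ge0$ we call the first two of them \emph{caps}. The interior point
$p_*=\delta p_L+\frac12s_L$ divides $Z_L$ into
\begin{equation}\label{last}
 [z,p_L,p_*],\qquad[s_L,p_L,p_*],\qquad G_1:=[z,p_*,s_L].
\end{equation}

A prime will denote reflection in the $y$-axis. Take the triangles
\eqref{level} and \eqref{last}, their reflections, and $G_0:=[z,p_{-1},p_{-1}']$.
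They form a conforming triangulation of the fixed triangle
$\Delta:=[s_{-1},p_{-1},p_{-1}']$, in which no side of $\Delta$ is subdivided.

\paragraph{Step 2: the clamps.} We subdivide each of $G_0$ and $G_1$ in the
following way. Write the triangle as $G=[z,r_0,t_0]$, let $c$ be its centroid,
and set
\[
 r_i:=r_0+i\delta(c-r_0),\qquad t_i:=t_0+i\delta(c-t_0)\qquad(0\le i\le n).
\]
For $i=0,\dots,n-1$, split $[z,r_i,t_i]$ into three triangles at $r_{i+1}$, and then
split $[z,r_{i+1},t_i]$ into three at $t_{i+1}$. This leaves $[z,r_{i+1},t_{i+1}]$ and
the four \emph{needles}
\begin{equation}\label{needles}
 [z,r_i,r_{i+1}],\quad[z,t_i,t_{i+1}],\quad[r_i,r_{i+1},t_i],\quad[r_{i+1},t_i,t_{i+1}].
\end{equation}
Their areas are $\delta|G|/3$ times $1$, $1$, $1-i\delta$ and $1-(i+1)\delta$,
respectively. The remaining \emph{core} $[z,r_n,t_n]$ has area
$(1-n\delta/3)(1-n\delta)|G|\ge|G|/2$. We call the subdivided triangle a
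\emph{clamp}. Its sides carry no new vertices.

\paragraph{Step 3: insertion into $\Omega$.} Fix a conforming triangulation
$\mathcal T_0$ of $\Omega$, and refine it any number of times by joining edge
midpoints. Replace one triangle of the result by an affine image of the
subdivided triangle $\Delta$. The outcome is a conforming triangulation
$\Th(\delta,n,L)$ of $\Omega$, whose mesh size can be arbitrarily small. The affine
map has distortion $\lesssim1$, and we keep the same names for the images of
points and triangles.

\begin{lem}\label{mesh}
The triangulation $\Th(\delta,n,L)$ has $\sigma\sim\delta^{-1}$ and $\nu\sim n$. If
$L=0$, none of its angles exceeds a number $\gamma_0<\pi$ that depends only on
$\mathcal T_0$.
\end{lem}
\begin{proof}
It suffices to examine $\Delta$. The triangles of level $-1$ and the triangle $G_0$
have aspect ratio $\lesssim1$. The maps $\Phi^j(x,y)=2^{-j}(x,y+j\delta x)$ with
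$0\le j\le L$ have distortion $\lesssim1$, by \eqref{param}. They reduce \eqref{level}
to the case $j=0$, and \eqref{last} to the case $L=0$.

For $j=0$, the triangles \eqref{level} have area $\delta/4$ and diameter $\sim1$. For
$L=0$, the triangle $G_1$ is right isosceles. The other two triangles in
\eqref{last} then have diameter $\sim1$, one side of length $\sqrt2\delta$, and areas
$\delta/2$ and $\delta(\frac12-\delta)$. In a clamp of diameter $H$, the core has aspect
ratio $\lesssim1$. Each needle has diameter $\sim H$, one side of length
$\sim\delta H$, and area $\sim\delta H^2$. This proves $\sigma\sim\delta^{-1}$.

The vertex $z$ belongs to $4n+2L+7$ triangles, and every other vertex belongs to
$\lesssim1$ triangles. So $\nu\sim n$.

Finally, the sine of the largest angle of a triangle is twice its area divided
by the product of its two shortest sides. If $L=0$ there are no levels $j\ge0$,
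and the estimates above make this sine $\gtrsim1$ for every triangle.
\end{proof}

\subsection{A function of small energy}

The key fact is that, for every fixed degree, a cap transmits almost no energy
between its long side and one of its short sides, provided that the trace on the
third side is chosen suitably.

\begin{lem}\label{cap}
On the triangle $T=[z,p_0,p_1]$, where $p_0=(1,0)$ and
$p_1=(\frac12,\frac\delta2)$, there is for either type a pair $u^\circ=(v,\mu)$ with
\[
 \mu=0\ \text{on }[z,p_0],\qquad\mu=1\ \text{on }[z,p_1],\qquad
 \norm{\gw u^\circ}_T^2\lesssim\delta .
\]
\end{lem}
\begin{proof}
The proof is given in Appendix \ref{appB}.
\end{proof}

In our meshes the third side of each cap is shared with another cap, which
needs the same trace there.

\begin{lem}\label{soft}
On $\Th(\delta,n,L)$ there is $u_*\in X_h$ that equals $1$ on all elements and edges of
$G_1$, equals $0$ on all elements and edges of $G_0$, and satisfies
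\[
 \en{u_*}^2\lesssim\frac\delta{L+1}.
\]
\end{lem}
\begin{proof}
We construct $u_*$ on $\Delta$ with zero trace on $\partial\Delta$, and extend it by zero.
By Lemma \ref{local}(i), the energy may be estimated before the affine map of
Step 3 is applied.

Let $L=0$. Take $u_*=1$ on all elements and edges of $G_1\cup G_1'$, and $u_*=0$
elsewhere. Its weak gradient vanishes except on $[z,p_0,p_*]$, $[s_0,p_0,p_*]$ and
their reflections. On such a triangle $T$, the only nonzero component is $\mu=1$
on the short edge $F$. For $\bm q\in\bm W(T)$,
\[
 |(\gw u_*,\bm q)_T|\le|F|\max_T|\bm q|\lesssim|F|\,|T|^{-1/2}\norm{\bm q}_T .
\]
The last step is independent of the shape of $T$, by affine invariance for each
polynomial component of $\bm q$. Hence
$\norm{\gw u_*}_T^2\lesssim|F|^2/|T|\lesssim\delta$.

Let $L\ge1$. The map $\Psi(x,y):=(x,\,2\delta(1-x)-y)$ has distortion $\lesssim1$. It
fixes $[p_0,p_1]$ pointwise and sends $z$ to $s_0$. For $0\le j<L$ define $u_j$ as
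follows.
\begin{itemize}
\item On the two caps of level $j$, it is $u^\circ$ transported by $\Phi^j$ and by
$\Phi^j\Psi$, respectively.
\item On all elements and edges contained in $[z,s_j,p_{j+1}]$, it is $1$.
\item It is extended evenly across the $y$-axis, and is $0$ everywhere else.
\end{itemize}
These prescriptions agree on common edges. Indeed, the two caps give the same
trace on $[p_j,p_{j+1}]$. They give $0$ on $[z,p_j]$ and $[s_j,p_j]$, and $1$ on
$[z,p_{j+1}]$ and $[s_j,p_{j+1}]$.

On each triangle other than these two caps and their reflections, $u_j$ is a
constant pair. So the weak gradients of $u_0,\dots,u_{L-1}$ are supported on
different triangles. By Lemmas \ref{local}(i) and \ref{cap},
$\en{u_j}^2\lesssim\delta$. Each $u_j$ is $1$ on $G_1$ and $0$ on $G_0$. Therefore
$u_*:=L^{-1}\sum_ju_j$ has the required values, and
$\en{u_*}^2\lesssim\delta/L\le2\delta/(L+1)$.
\end{proof}

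\subsection{Analysis of the contraction number}

We first reduce the lower bound to the choice of one linear functional. The
argument is a dual form of the known comparison between Gauss--Seidel and
Jacobi smoothing; cf.\ \cite{Z}.

\begin{lem}\label{test}
Let $\Th$ be any conforming triangulation and let $\cS$ have the form
\eqref{smoother}. Let $\ell$ be a linear functional on $X_h$ that vanishes on
$I_h\we V_h$, and let $u\in X_h$ satisfy $\ell(u)=1$. Denote by $|\ell|_i$ the norm of
$\ell$ on $(X_i,\en\cdot)$. Then, for every $\we{\mathcal R}_h$,
\[
 1-\rho\le4\en u^2\sum_{i=1}^J|\ell|_i^2 .
\]
\end{lem}
\begin{proof}
Define $e\in X_h$ by $a_h(e,\cdot)=\ell$. Then $\en e\en u\ge1$. Also
$I_h^t\mathcal A_he=0$, so $\cC^*e=e$.

Applying the factors of $\cS^*$ one at a time gives $\cS^*e=e-\sum_id_i$, with
$d_i\in X_i$ and
\[
 D:=\en e^2-\en{\cS^*e}^2=\sum_i\en{d_i}^2 .
\]
Expanding the square instead, we find
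\[
 D=2\sum_i\ell(d_i)-\Bigl\lVert\sum_id_i\Bigr\rVert_{\mathcal A}^2
 \le2\Bigl(\sum_i|\ell|_i^2\Bigr)^{1/2}D^{1/2}.
\]
Thus $D\le4\sum_i|\ell|_i^2$. By \eqref{rho}, $1-\rho\le D/\en e^2\le D\en u^2$.
\end{proof}

For a clamp $G$, let $\mathcal F(G)$ be the set of the $3n$ edges $[z,r_i]$, $[z,t_i]$,
$[r_i,t_i]$ with $1\le i\le n$. For $u=(v,\mu)\in X_h$ define
\[
 \ell_G(u):=\frac1n\sum_{i=1}^n
 \bigl(\bar\mu_{[z,r_i]}+\bar\mu_{[z,t_i]}-\bar\mu_{[r_i,t_i]}\bigr).
\]
The mean of $\we v\in\we V_h$ on an edge is the average of its endpoint values.
Therefore
\begin{equation}\label{vertex}
 \ell_G(I_h\we v)=\we v(z)\qquad\forall\we v\in\we V_h .
\end{equation}
The next lemma shows that a local correction can hardly change $\ell_G$.

\begin{lem}\label{stiff}
Let $G\in\{G_0,G_1\}$ and $u=(v,\mu)\in X_h$. If $\mu$ is supported on at most $b\le n$
edges, then
\[
 \sum_{F\in\mathcal F(G)}\bar\mu_F^2\lesssim b^2\delta\norm{\gw u}_G^2 .
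\]
\end{lem}
\begin{proof}
Let $\xi_0,\dots,\xi_n$ be the means of $\mu$ on one of the three families $[z,r_i]$,
$[z,t_i]$, $[r_i,t_i]$, $0\le i\le n$. In the first two families, consecutive edges are
the long sides of one needle. In the third, they are linked through
$[r_{i+1},t_i]$ by two needles. The short side $F''$ of a needle $T$ satisfies
$|F''|^2/|T|\lesssim\delta$. So \eqref{means} gives
\[
 \sum_{i=0}^{n-1}|\xi_{i+1}-\xi_i|^2\lesssim\delta\norm{\gw u}_G^2 .
\]

At most $b$ of the $n+1$ numbers $\xi_i$ are nonzero. Hence each maximal run of
nonzero entries has at most $b$ terms and is adjacent to a zero entry. Every
entry of the run is a sum of at most $b$ consecutive differences starting from
that zero, and different runs use different differences. The Cauchy--Schwarz
inequality now gives $\sum_i\xi_i^2\le b^2\sum_i|\xi_{i+1}-\xi_i|^2$.
\end{proof}

We can now prove the main result.

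\begin{thm}\label{lower}
Assume \eqref{param}, and apply Algorithm \ref{alg} on $\Th(\delta,n,L)$ to a WG method
of Type 1 or 2. Let the smoother be of class $(b,\tau)$ with $b\le n$, and let
$\we{\mathcal R}_h$ be arbitrary. Then
\[
 1-\rho\lesssim\frac{\tau b^2\delta^2}{n(L+1)} .
\]
In particular:
\begin{enumerate}
\item[(a)] for $L=n$ we have $1-\rho\lesssim\tau b^2/(\sigma^2\nu^2)$;
\item[(b)] for $L=0$ no angle exceeds $\gamma_0$, and
$1-\rho\lesssim\tau b^2/(\sigma^2\nu)$.
\end{enumerate}
\end{thm}
\begin{proof}
Take $\ell:=\ell_{G_1}-\ell_{G_0}$. The two clamps share the vertex $z$, so $\ell$
vanishes on $I_h\we V_h$ by \eqref{vertex}. The function $u_*$ of Lemma \ref{soft}
satisfies $\ell(u_*)=1$.

Let $n_i$ be the number of edges of $\mathcal E_i$ that lie in
$\mathcal F(G_0)\cup\mathcal F(G_1)$. For $u\in X_i$, the Cauchy--Schwarz inequality and
Lemma \ref{stiff} give
\[
 |\ell(u)|^2\le\frac{n_i}{n^2}\sum_{F\in\mathcal F(G_0)\cup\mathcal F(G_1)}\bar\mu_F^2
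 \lesssim\frac{n_i}{n^2}\,b^2\delta\en u^2 .
\]
Since $\sum_in_i\le6n\tau$, we obtain $\sum_i|\ell|_i^2\lesssim\tau b^2\delta/n$. The
estimate now follows from Lemmas \ref{soft} and \ref{test}. Statements (a) and
(b) follow from Lemma \ref{mesh}.
\end{proof}

\begin{thm}\label{sharp}
Use $m$ symmetric Gauss--Seidel sweeps and an exact auxiliary solver. Let
$K(\theta)$ be the supremum of $K$ over all conforming triangulations of $\Omega$ with
angles at least $\theta$. Let $K(\theta,\gamma)$ be the supremum over those with angles
in $[\theta,\gamma]$, where $\gamma_0\le\gamma<\pi$. Then, for all sufficiently small
$\theta$,
\[
 \frac{\theta^{-4}}m\lesssim K(\theta)\lesssim\theta^{-4},\qquad
 \frac{\theta^{-3}}m\lesssim K(\theta,\gamma)\lesssim C_\gamma\theta^{-3}.
\]
\end{thm}
\begin{proof}
The upper bounds follow from Theorem \ref{upper} and \eqref{angles}. By Lemma
\ref{mesh} and \eqref{angles}, all angles of $\Th(\delta,n,L)$ are at least $c\delta$ for a
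fixed $c>0$. Take $\delta=\theta/c\le\frac14$ and $n=\lfloor1/(4\delta)\rfloor$. Then apply
Theorem \ref{lower} with $b=1$ and $\tau=2(k+1)m$, once for $L=n$ and once for $L=0$.
\end{proof}

\begin{rem}
The proof also covers the additive preconditioner of \cite{CWWY} with Jacobi
smoothing and a symmetric positive definite $\we{\mathcal R}_h$. The preconditioned
operator is $\sum_{i=1}^N\Pi_i+I_h\we{\mathcal R}_hI_h^t\mathcal A_h$, and its largest
eigenvalue is at least $1$. Its Rayleigh quotient at the function $e$ of Lemma
\ref{test} is $\sum_i|\ell|_i^2/\en e^2$. So its condition number on $\Th(\delta,n,L)$ is
$\gtrsim n(L+1)\delta^{-2}$.
\end{rem}

\subsection{Two further consequences}

Let $CR_0$ be the space of piecewise affine functions that are continuous at the
midpoints of interior edges and vanish at the midpoints of boundary edges. Let
$c_*(\Th)$ be the smallest constant such that
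\[
 \min_{\we v\in\we V_h}\sum_Th_T^{-2}\norm{w-\we v}_T^2
 \le c_*(\Th)^2\sum_T\norm{\bm\nabla w}_T^2\qquad\forall w\in CR_0 .
\]
No map from $CR_0$ to $\we V_h$, local or not, admits a constant $c_{\rm apx}$ in the
sense of \cite{CH} that is smaller than $c_*$.

\begin{thm}\label{enrich}
Every conforming triangulation of $\Omega$ satisfies $c_*^2\lesssim\sigma\nu$, and
$c_*^2\lesssim C_\gamma\sigma$ if no angle exceeds $\gamma<\pi$. Conversely,
$c_*^2\gtrsim\sigma\nu$ on $\Th(\delta,n,n)$ and $c_*^2\gtrsim\sigma$ on $\Th(\delta,n,0)$. In
particular, the supremum of $c_*$ over triangulations with angles at least
$\theta$ has exact order $\theta^{-1}$ as $\theta\to0$.
\end{thm}
\begin{proof}
We use Type 1 with $k=0$. Given $w\in CR_0$, let $u=(v,\mu)$ consist of its element
and edge means. Then $\gw u=\bm\nabla w$ on each triangle. The edge midpoint rule
is exact for quadratics, so
\[
 h_T^{-2}\norm{w-P_h\mu}_T^2\le\sigma_T^{-1}[u-I_hP_h\mu]_T^2 .
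\]
The upper bounds follow from \eqref{av2} and Lemma \ref{Lambda}.

On $\Th(\delta,n,L)$, let $w\in CR_0$ have the edge means of $u_*$. Lemmas \ref{local}(iii)
and \ref{soft} give $\sum_T\norm{\bm\nabla w}_T^2\lesssim\delta/(L+1)$. We have $w=1$ on the
core of $G_1$ and $w=0$ on the core of $G_0$. Both cores have the vertex $z$ and
aspect ratio $\lesssim1$. So every $\we v\in\we V_h$ satisfies
\[
 \sum_Th_T^{-2}\norm{w-\we v}_T^2\gtrsim|1-\we v(z)|^2+|\we v(z)|^2\ge\tfrac12 .
\]
Hence $c_*^2\gtrsim(L+1)/\delta$, and Lemma \ref{mesh} gives the lower bounds. For the
last claim, choose $\delta$ and $n$ as in Theorem \ref{sharp}.
\end{proof}

The results so far concern the worst mesh. For $k\ge2$, a thin triangle away
from the boundary slows the algorithm on every mesh that contains it.

\begin{thm}\label{every}
Let $k\ge2$, let $\cS$ consist of $m$ symmetric Gauss--Seidel sweeps, and let $\Th$ and
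$\we{\mathcal R}_h$ be arbitrary. Let $F$ be a longest edge of $T\in\Th$, and suppose
that the open disc with diameter $F$ lies in $\Omega$. Then $1-\rho\lesssim m/\sigma_T$.
\end{thm}
\begin{proof}
Let $\psi$ be the quadratic Legendre polynomial transported to $F$, and put
$\ell(v,\mu):=|F|^{-1}\int_F\mu\psi$. This functional vanishes on $I_h\we V_h$.

Choose a smooth function with compact support in the unit disc whose
corresponding moment on a diameter is $1$. Transport it by a similarity to a
function $\varphi$ on the disc with diameter $F$. Since $k\ge2$, we have
$\ell(I_h\varphi)=1$. Also $\en{I_h\varphi}\lesssim\norm{\bm\nabla\varphi}\lesssim1$.

The functional $\ell$ vanishes on all basis functions except the $k+1$ functions
$(0,\mu)$ attached to $F$, and on these $|\ell|\lesssim1$. Extend such a $\mu$ to
$p\in P_k(T)$ with $|p|\lesssim1$, using the reference triangle. Testing \eqref{wg} with
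$\bm q=p\,\bm n_F$, where $\bm n_F$ is the outer unit normal on $F$, gives
\[
 \norm{\gw(0,\mu)}_T^2\ge\frac{\norm\mu_F^4}{\norm p_T^2}
 \gtrsim\frac{|F|^2}{|T|}=\sigma_T .
\]
Thus $\sum_i|\ell|_i^2\lesssim m/\sigma_T$, and Lemma \ref{test} applies.
\end{proof}

\begin{rem}
The element diameters of $\Th(\delta,n,L)$ vary by a factor of order $2^L/\delta$ around
$z$. We have not determined the sharp exponent for meshes with comparable
diameters, or for tetrahedral meshes. The condition $b\le n$ excludes smoothers
that solve on the whole star of $z$. Finally, our lower bounds concern contraction
numbers and condition numbers, and make no claim about the number of conjugate
gradient steps.
\end{rem}

\appendix
\section{Appendix: Proof of Lemma \ref{local}}\label{appA}

(i) Let $B$ be the linear part of the map. For both types, the Piola transform
$\bm q(\bm x)=|\det B|^{-1}B\hat{\bm q}(\hat{\bm x})$ is a bijection from $\bm W(\hat T)$ onto
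$\bm W(T)$. It preserves both terms on the right of \eqref{wg}. Hence
\begin{equation}\label{piola}
 (\gw u,\bm q)_T=(\gw\hat u,\hat{\bm q})_{\hat T},\qquad
 \norm{\bm q}_T^2=|\det B|^{-1}\norm{B\hat{\bm q}}_{\hat T}^2 .
\end{equation}
In two dimensions $|\det B|$ is the product of the two singular values of $B$, and
$\kappa$ is their ratio. So $\norm{\bm q}_T^2/\norm{\hat{\bm q}}_{\hat T}^2$ lies in
$[\kappa^{-1},\kappa]$. The claim follows from
$\norm{\gw u}_T=\sup_{\bm q}(\gw u,\bm q)_T/\norm{\bm q}_T$.

(ii) Let $\hat T$ be the unit reference triangle. Then $\norm B\lesssim h_T$ and
$|\det B|=2|T|$, so $\kappa=\norm B^2/|\det B|\lesssim\sigma_T$. On the fixed triangle
$\hat T$, the kernel of $\gw$ consists of the constant pairs. Equivalently,
\[
 \norm{\gw\hat u}_{\hat T}\sim[\hat u-m_{\hat T}(\hat\mu)]_{\hat T};
\]
see \cite[Lemma 3.2]{LX}. The right side is $\lesssim[\hat u]_{\hat T}$. Since
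$[\,\cdot\,]_T$ and $m_T$ are affine invariant, (ii) follows from (i).

(iii) The functions $w$ and $\mu$ have the same edge means. So, for constant
$\bm q$,
\[
 (\gw u,\bm q)_T=\langle\mu,\bm q\cdot\bm n\rangle_{\partial T}
 =\langle w,\bm q\cdot\bm n\rangle_{\partial T}=(\bm\nabla w,\bm q)_T .
\]
Thus $\bm\nabla w$ is the mean of $\gw u$ on $T$, which gives the first inequality.
The midpoints of $F$ and $F'$ are at distance $|F''|/2$, and \eqref{means} follows.
\qed

\section{Appendix: Proof of Lemma \ref{cap}}\label{appB}

The triangle $T$ is the image of $\hat T:=[(0,0),(1,0),(\frac12,\frac12)]$ under
$B=\operatorname{diag}(1,\delta)$. We construct a pair $\hat u=(\hat v,\hat\mu)$ on $\hat T$
that does not depend on $\delta$.

Let $g\in P_k(\mathbb R)$ be the unique polynomial with
\[
 \int_{1/2}^1g\psi\,dx=-\int_0^{1/2}\psi\,dx\qquad\forall\psi\in P_k(\mathbb R).
\]
Set $\hat\mu=0$ on the base of $\hat T$, $\hat\mu=1$ on its left side, and $\hat\mu=g(x)$ on
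its right side. On the two upper sides $n_2\,ds=dx$. So the functional
\[
 p\mapsto\langle\hat\mu,p\,n_2\rangle_{\partial\hat T},\qquad p\in P_k(\hat T),
\]
vanishes on the polynomials that are independent of $y$. These form the kernel
of $\partial_y:P_k\to P_{k-1}$. Hence there is $\hat v\in P_{k-1}(\hat T)\subset V(\hat T)$,
with $\hat v=0$ if $k=0$, such that
\[
 (\hat v,\partial_yp)_{\hat T}=\langle\hat\mu,p\,n_2\rangle_{\partial\hat T}
 \qquad\forall p\in P_k(\hat T).
\]

For both types, a field in $\bm W(\hat T)$ with zero first component has the form
$(0,p)$ with $p\in P_k(\hat T)$. For Type 1 this holds because the part of degree
$k+1$ is $(x,y)$ times a homogeneous polynomial, which must then vanish. By
\eqref{wg}, $(\gw\hat u,\hat{\bm q})_{\hat T}=0$ for all such fields. Since $\bm W(\hat T)$ is
finite dimensional, it follows that
\[
 |(\gw\hat u,\hat{\bm q})_{\hat T}|\lesssim\norm{\hat q_1}_{\hat T}
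 \qquad\forall\hat{\bm q}=(\hat q_1,\hat q_2)\in\bm W(\hat T).
\]

Let $u^\circ$ be $\hat u$ transported to $T$. It has the required traces. By
\eqref{piola},
\[
 \norm{\bm q}_T^2=\delta^{-1}\norm{\hat q_1}_{\hat T}^2+\delta\norm{\hat q_2}_{\hat T}^2,
\]
and therefore $|(\gw u^\circ,\bm q)_T|\lesssim\delta^{1/2}\norm{\bm q}_T$ for all
$\bm q\in\bm W(T)$. Taking $\bm q=\gw u^\circ$ completes the proof. \qed

\end{document}
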